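# The Computational Cost of the Kullback–Leibler Barycentre of Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent combines several experts' diffusion models by minimising the weighted Kullback–Leibler divergence, but can afford only a limited number of evaluations of their drifts. For Lipschitz drifts and a common constant volatility, we determine how well the agent can do. Let $v$ be the minimal divergence and $\kappa$ the sensitivity of the experts' disagreement to the driving noise. With $e^b$ evaluations, up to a factor polynomial in the problem size and the inverse error, a Metropolis algorithm attains the divergence
$$\max\Big\{\sqrt v,\ \sqrt{(1+\kappa^2)v}-\kappa\sqrt b\Big\}^2$$
within any prescribed error. No algorithm does better in the worst case over experts with sensitivity at most $\kappa$, to leading order as $v$ and the dimension grow. For $L$-Lipschitz drifts on a horizon $T$, we show that averaging the drifts is optimal up to an explicit dimension-free factor $\rho_*(LT)$. Already for two experts, guaranteeing any smaller factor takes exponentially many evaluations and is NP-hard under randomised reductions.

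**Keywords.** Kullback–Leibler, Barycentre, Model Combination, Curse of Dimensionality, Query Complexity, Gaussian Isoperimetry

## 1. Introduction

A modeller who holds several plausible models often prefers combining them to selecting one. A classical rule is logarithmic pooling [9], which returns the model with the smallest weighted Kullback–Leibler (KL) divergence to the experts. Jaimungal and Pesenti [12] solve this problem for diffusions with a common volatility. Their barycentre is the *average drift model*, reweighted by a Feynman–Kac factor that penalises paths along which the experts disagree. Similar weights are used to compose generative models [21] and models of physical systems [4]. Vecer [24] proposes a different criterion for experts whose volatilities differ.

One motivation given in [12] for the KL divergence is computational. Wasserstein barycentres are NP-hard [1], whereas the KL barycentre has a closed form in every dimension, and [12] proposes two deep learning algorithms to overcome the curse of dimensionality. The closed form, however, may put its mass on paths that are very hard to find. This leaves open whether the barycentre can be computed in high dimension, and what the agent should do if it cannot.

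We answer both questions for Lipschitz drifts and a constant volatility. The answer depends on the minimal divergence $v$ and on a number $\kappa$, which we call the gain. There are four contributions.

First, we give an algorithm that, with $e^b$ drift evaluations up to a polynomial factor, returns a model whose weighted divergence is at most
$$\Psi_\kappa(v,b):=\max\Big\{\sqrt v,\ \sqrt{(1+\kappa^2)v}-\kappa\sqrt b\Big\}^2 \tag{1.1}$$
plus a prescribed error (Theorem 3.3). It needs to know neither $v$ nor $\kappa$.

Second, we prove that the whole curve (1.1) is asymptotically minimax over experts with gain at most $\kappa$ (Theorem 4.3). In particular, simulating the barycentre itself takes, in the worst case, $\exp\{(\beta_\kappa+o(1))v\}$ evaluations, where
$$\beta_\kappa:=\frac{\sqrt{1+\kappa^2}-1}{\sqrt{1+\kappa^2}+1}.$$

Third, we find the exact approximation threshold for $L$-Lipschitz drifts on $[0,T]$. The average drift model is within an explicit factor $\rho_*(LT)$ of the optimum in every dimension. Any smaller factor needs $e^{\Omega(d)}$ evaluations in dimension $d$ and is NP-hard under randomised reductions (Theorem 5.2). This holds for two experts and for every $L,T>0$. Thus the KL barycentre does not escape the curse of dimensionality, and no efficient method guarantees a better ratio than averaging the drifts.

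Fourth, we show that once the agent imposes a single Lipschitz belief, no constant factor can be guaranteed at subexponential cost (Proposition 6.1).

The lower bounds carry over to the more general setting of [12], and they cover both algorithms proposed there. The upper bounds are for constant volatility and no beliefs.

For general smooth non-log-concave targets, He and Zhang [11] determine the query complexity of sampling up to a constant in the exponent. Moitra, Risteski and Rohatgi [18] study the tractability of quadratic tilts of diffusion models. Closest to our work is [7], which finds the optimal dimension-free query complexity of sampling a Gaussian measure tilted by a Lipschitz function. There, as here, the obstacle is to locate a region of small Gaussian measure. Our problem differs in two respects. The exponent of the barycentre's density is the *square* of a Lipschitz function. Moreover, most of the curve (1.1), including the approximation threshold, concerns budgets at which the target cannot be sampled and one asks for the best substitute.

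Section 2 sets up the problem and analyses the average drift model. Section 3 presents the algorithm and Section 4 proves its optimality. Sections 5 and 6 treat the case of two experts and the case with beliefs.

## 2. The barycentre under a computational budget

This section introduces the experts, the agent's problem, and the gain.

### 2.1. Experts' models and the agent's problem

Fix $K\ge2$ weights $\pi_k>0$ that sum to one. Under the model $\mathbb P^{(k)}$ of expert $k$, the $d$-dimensional canonical process satisfies
$$dX_t=\mu^{(k)}(t,X_t)\,dt+dW^{(k)}_t,\qquad X_0=0,\qquad t\in[0,T].$$
Any constant invertible volatility and deterministic initial state reduce to this case by an affine change of variables. We write $\mu=(\mu^{(k)})_k$ and $|\mu|_\pi^2=\sum_k\pi_k|\mu^{(k)}|^2$, and $\|\cdot\|$ denotes the norm of $L^2([0,T])$. The following is a standing assumption.

**Assumption 2.1 (Lipschitz experts).** There are $L,M>0$ such that, for all $s,t,x,y$,
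$$|\mu(t,x)-\mu(t,y)|_\pi\le L|x-y|,\qquad |\mu(t,0)|_\pi\le M,$$
$$|\mu(t,x)-\mu(s,x)|_\pi\le M(1+|x|)|t-s|.$$

We call $S:=d+L+M+T+e^{LT}$ the *size* of the problem. The agent minimises
$$J(\mathbb Q):=\sum_k\pi_k\,\mathcal H[\mathbb Q\,\|\,\mathbb P^{(k)}],$$
where $\mathcal H$ is the KL divergence. Let $\bar\mu:=\sum_k\pi_k\mu^{(k)}$, let $\bar{\mathbb Q}$ be the model with drift $\bar\mu$, and set
$$\Delta:=(\mu^{(k)}-\bar\mu)_k,\qquad \Phi(X):=\tfrac12\int_0^T|\Delta(t,X_t)|_\pi^2\,dt .$$
Girsanov's theorem gives $\prod_k(d\mathbb P^{(k)}/d\bar{\mathbb Q})^{\pi_k}=e^{-\Phi}$. Hence
$$J(\mathbb Q)=\mathcal H[\mathbb Q\|\bar{\mathbb Q}]+\mathbb E^{\mathbb Q}[\Phi]=v+\mathcal H[\mathbb Q\|\mathbb Q^{\mathfrak b}], \tag{2.1}$$
where $v:=-\log\mathbb E^{\bar{\mathbb Q}}[e^{-\Phi}]$ is the *value* and $d\mathbb Q^{\mathfrak b}:=e^{v-\Phi}d\bar{\mathbb Q}$ is the barycentre of [12].

**Definition 2.2 (Algorithm).** An algorithm is given $d,L,M,T$ and the weights. It evaluates $\mu$ at points $(t,x)$, chosen adaptively and possibly at random, and returns a continuous path. The law $\mathbb Q$ of this path is its *combined model*. Its *cost* is the expected number of evaluations.

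### 2.2. The gain and the average drift model

For a continuous path $w$ with $w_0=0$, let $X^w$ solve $X_t=\int_0^t\bar\mu(s,X_s)\,ds+w_t$, and put $F(w):=\sqrt{2\Phi(X^w)}$.

**Definition 2.3 (Gain).** The gain of the experts is the smallest $\kappa\ge0$ such that
$$\Big|F\Big(w+\int_0^\cdot u_s\,ds\Big)-F(w)\Big|\le\kappa\|u\|\qquad\text{for all } w \text{ and all } u\in L^2 .$$

We repeatedly use Föllmer's representation of entropy [8, 15]. Let $\mathbb W$ be Wiener measure. If $W=B+\int_0^\cdot u_s\,ds$, with $B$ a Brownian motion and $u$ adapted, then $2\mathcal H[\operatorname{law}W\|\mathbb W]\le\mathbb E\|u\|^2$. Every law with finite entropy has such a representation with equality, which we call *optimal*. Since $w\mapsto X^w$ is a bijection that maps $\mathbb W$ to $\bar{\mathbb Q}$, (2.1) yields
$$2J(\operatorname{law}X^W)\le\mathbb E\big[\|u\|^2+F(W)^2\big], \tag{2.2}$$
with equality for an optimal representation.

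The next proof is the coupling argument behind transport inequalities on path space [6, 15].

**Proposition 2.4 (Average drift model).** It holds that $J(\bar{\mathbb Q})\le(1+\kappa^2)v$.

*Proof.* Take an optimal representation with $X^W\sim\mathbb Q^{\mathfrak b}$. Then
$$F(B)^2\le\big(F(W)+\kappa\|u\|\big)^2\le(1+\kappa^2)\big(F(W)^2+\|u\|^2\big).$$
Take expectations, and note that $2J(\bar{\mathbb Q})=\mathbb E[F(B)^2]$. ∎

To bound the gain, define
$$\Theta(\lambda):=\frac{\arctan\sqrt{1+\lambda^{-2}}}{\sqrt{1+\lambda^{-2}}}+\frac12\log(1+2\lambda^2).$$
This is an increasing bijection of $(0,\infty)$. We set
$$\kappa_*:=\Theta^{-1}(LT),\qquad \rho_*(LT):=1+\kappa_*^2.$$
For example, $\rho_*(1)\approx1.57$. The following proof uses a storage function, as in $L^2$-gain analysis [23].

**Proposition 2.5 (Dimension-free gain).** It holds that $\kappa\le\kappa_*$, and so $J(\bar{\mathbb Q})\le\rho_*(LT)\,v$.

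*Proof.* For $\lambda>0$, consider the backward Riccati equation
$$-\dot p=\mathcal R_\lambda(p):=\max_{0\le\alpha\le L}\{2\alpha p+L^2-\alpha^2\}+\frac{p^2}{\lambda^2},\qquad p_T=0. \tag{2.3}$$
Its solution is non-negative, and the maximiser is $\alpha=\min(p,L)$. The solution explodes after a time
$$\int_0^L\frac{dp}{L^2+(1+\lambda^{-2})p^2}+\int_L^\infty\frac{dp}{2Lp+\lambda^{-2}p^2}=\frac{\Theta(\lambda)}{L}.$$
Thus it is finite on $[0,T]$ if $\lambda>\kappa_*$.

Fix such a $\lambda$ and let $z:=X^{w+\int u}-X^w$. Let $\delta\bar\mu$ and $\delta\Delta$ be the differences of $\bar\mu$ and of $\Delta$ along the two paths, so that $\dot z=\delta\bar\mu+u$. Assumption 2.1 reads $|\delta\bar\mu|^2+|\delta\Delta|_\pi^2\le L^2|z|^2$. Hence $|\delta\bar\mu|=\alpha_t|z|$ for some $\alpha_t\in[0,L]$, and $|\delta\Delta|^2_\pi\le(L^2-\alpha_t^2)|z|^2$. Therefore
$$\frac d{dt}\big(p|z|^2\big)\le\Big(-\mathcal R_\lambda(p)+2\alpha_tp+\frac{p^2}{\lambda^2}\Big)|z|^2+\lambda^2|u|^2\le-|\delta\Delta|_\pi^2+\lambda^2|u|^2 .$$
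Integrating gives $\int_0^T|\delta\Delta|_\pi^2\,dt\le\lambda^2\|u\|^2$. The triangle inequality then gives $\kappa\le\lambda$. ∎

## 3. An algorithm for every budget

This section shows that (1.1) is attainable. For $\kappa>0$ define
$$\Gamma(v,c):=\kappa^{-2}\Big(\sqrt{(1+\kappa^2)v}-\sqrt c\Big)_+^2 .$$
Then $\Psi_\kappa(v,b)$ is the smallest $c\ge v$ with $\Gamma(v,c)\le b$, and $\Gamma(v,v)=\beta_\kappa v\le v$. As the perspective of a convex function, $\Gamma$ is convex and positively homogeneous, and hence subadditive. In particular,
$$\Gamma(v+\lambda,c+\lambda)\le\Gamma(v,c)+\lambda,\qquad\lambda\ge0. \tag{3.1}$$
The function $\Psi_\kappa(v,b)$ is non-decreasing in $v$. It is also non-decreasing in $\kappa$, because its square root is convex in $\kappa$ and minimal at $\kappa=0$.

### 3.1. A Gaussian inequality

In this subsection and the next, $\gamma$ is the standard Gaussian measure on $\mathbb R^m$, and $F:\mathbb R^m\to[0,\infty)$ is any $\kappa$-Lipschitz function, with $\kappa>0$. Capping the potential $F^2/2$ at a level $c$ gives the weight
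$$\omega_c:=\exp\{(c-F^2/2)_+\}.$$

Our main tool is a weak Poincaré inequality in the spirit of [20]. It says that the bottleneck of the measure $\omega_c\gamma$ is no deeper than $\Gamma$.

**Theorem 3.1 (Weak Poincaré inequality).** There is an absolute constant $C_0$ with the following property. Let $1\le a\le c$ and $\delta>0$, and let $f$ be a Lipschitz function with $\gamma$-median $\mathsf m$. If
$$\int|\nabla f|^2\,\omega_c\,d\gamma\le\frac{\delta^2e^{-\Gamma(a,c)}}{C_0\,a^{5/2}},$$
then
$$\int_{\{|f-\mathsf m|\ge\delta\}}e^{-F^2/2}\,d\gamma\le2(1+a)e^{-a}.$$

*Proof.* By symmetry, it suffices to bound the integral over $\{f\ge\mathsf m+\delta\}$ by $(1+a)e^{-a}$. This set equals $\{g=0\}$, where $g:=1-\min\{1,(f-\mathsf m)_+/\delta\}$. Writing $\Gamma=\Gamma(a,c)$, we have
$$\gamma(g=1)\ge\tfrac12,\qquad\int|\nabla g|^2\omega_c\,d\gamma\le \frac{e^{-\Gamma}}{C_0a^{5/2}}.$$
We claim that
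$$\gamma(g=0,\ F\le u)<e^{u^2/2-a}\qquad\text{for all }u\ge0. \tag{3.2}$$
This proves the theorem, since then
$$\int_{\{g=0\}}e^{-F^2/2}d\gamma=\int_0^\infty e^{-t}\gamma(g=0,\ F^2/2\le t)\,dt\le\int_0^\infty\min\{e^{-a},e^{-t}\}\,dt=(1+a)e^{-a}.$$

Suppose that (3.2) fails at $u$. Then $u^2\le2a$, and we set $r:=\sqrt{2a-u^2}$.

*Step 1: a pointwise bound.* Let $\ell:=\big(r-(F-u)_+/\kappa\big)_+$. We show that
$$e^{\ell^2/2}\le e^{\Gamma}\omega_c. \tag{3.3}$$
If $F\le u$, then $\ell^2/2=a-u^2/2\le c-F^2/2$. If $F\ge\sqrt{2c}$, then $\kappa\ell=(u+\kappa r-F)_+$. Since $u+\kappa r\le\sqrt{2(1+\kappa^2)a}$, this gives $\ell^2/2\le\Gamma$. On the interval $u\le F\le\sqrt{2c}$, the quantity $\ell^2/2+F^2/2-c$ is convex in $F$ and at most $\Gamma$ at both ends. This proves (3.3).

*Step 2: isoperimetry.* Put
$$R:=\sqrt{2a}+3,\qquad\tau:=\frac1{\sqrt{2a}},\qquad\eta:=\frac{\tau}{2R},\qquad G:=\frac{(F-u)_+}{\kappa}+Rg .$$
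Let $\mathcal N$ and $\varphi$ be the standard normal distribution function and density, and let $I:=\varphi\circ\mathcal N^{-1}$. Set $n(s):=\gamma(G\le s)$ and $y(s):=\mathcal N^{-1}(n(s))$. For $0\le s<R$ we have $\mathcal N(-r)\le e^{-r^2/2}\le n(s)\le\frac12$, so
$$-r\le y(s)\le0. \tag{3.4}$$

The Gaussian isoperimetric inequality and the coarea formula [3, 14] give, for every Borel function $\chi\ge0$,
$$\int\chi(G)|\nabla G|\,d\gamma\ge\int\chi(t)\,I(n(t))\,dt.$$
For $s<R$, take $\chi=\mathbf 1_{(0,s]}/I(n)$. Almost everywhere,
$$|\nabla G|\le1+R|\nabla g|\le1+\eta+\frac{R^2|\nabla g|^2}{4\eta}.$$
Since $I$ increases on $[0,\frac12]$ and $n$ is right-continuous,
$$\int_{(0,s]}\frac{dn(t)}{I(n(t))}\le\int_{n(0)}^{n(s)}\frac{dx}{I(x)}=y(s)-y(0)\le y(s)+r.$$
Together these give
$$s\le(1+\eta)(y(s)+r)+\frac{R^2}{4\eta}\int_{\{0<G\le s\}}\frac{|\nabla g|^2}{\varphi(y(G))}\,d\gamma. \tag{3.5}$$

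*Step 3: induction.* We show that $y(s)\ge s-r-\tau$ for every multiple $s$ of $\tau$ in $[0,R)$. This holds at $s=0$. Suppose that it holds at all multiples below $s$. By monotonicity, $y(t)\ge t-r-2\tau$ for $0<t\le s$. On $\{0<G\le s\}$ we therefore have $|y(G)|\le\ell+2\tau$. As $\ell\le1/\tau$ and $\tau\le 1$, (3.3) gives
$$1/\varphi(y(G))\le Ce^{\Gamma}\omega_c$$
with an absolute constant $C$.

The last term of (3.5) is thus at most $CR^3/(2\tau C_0a^{5/2})$. This is at most $\tau/2$ for a suitable absolute $C_0$. It follows that
$$y(s)+r\ge\frac{s-\tau/2}{1+\eta}\ge s-\tau,$$
which completes the induction.

Some multiple $s$ of $\tau$ lies in $(r+\tau,r+2\tau]\subset[0,R)$. There $y(s)>0$, which contradicts (3.4). ∎

### 3.2. The capped Metropolis chain

To allow for numerical error, suppose that we can evaluate a Borel function $U\ge0$ with $|U-F^2/2|\le1$. Suppose also that we know a number $A\ge2$ with $\kappa\le A$ and $\int U\,d\gamma\le A$. Define
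$$v_U:=-\log\int e^{-U}d\gamma\in[0,A],\qquad d\nu:=e^{v_U-U}d\gamma,$$
$$j(q):=\mathcal H[q\|\gamma]+\int U\,dq=v_U+\mathcal H[q\|\nu].$$

The algorithm uses preconditioned Crank–Nicolson proposals [5]. The cap mixes the target with the reference measure, as in simulated tempering [17]. We may assume that $b\le A$, since $\Psi_\kappa(v_U,A)=v_U$.

> **Algorithm 1.** *Input:* $b\in[0,A]$ and $\varepsilon\in(0,1)$.
>
> Set $p:=\lceil C_1A^3/\varepsilon\rceil$, $\vartheta:=p^{-2}$ and $N:=\lceil p^{33}e^b\rceil$, where $C_1$ is a large absolute constant.
>
> For each level $c=0,1,\dots,p$ in turn, perform $p$ independent trials:
>
> 1. Draw $\xi\sim\gamma$.
> 2. Repeat $N$ times: draw $\zeta\sim\gamma$, set $\xi':=\xi\cos\vartheta+\zeta\sin\vartheta$, and replace $\xi$ by $\xi'$ with probability $\frac12\min\{1,e^{U(\xi)\wedge c-U(\xi')\wedge c}\}$.
> 3. With probability $e^{-(U(\xi)-c)_+}$, return $\xi$ and stop.
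>
> If no trial succeeds, return a fresh sample from $\gamma$.

**Proposition 3.2 (Performance of Algorithm 1).** The algorithm makes at most $(A/\varepsilon)^Ce^b$ evaluations of $U$, where $C$ is an absolute constant. The law $q$ of its output satisfies $j(q)\le\Psi_\kappa(v_U,b)+\varepsilon$.

*Proof.* The bound on the number of evaluations is immediate. Write $v=v_U$, $c^*:=\Psi_\kappa(v,b)\le p$ and $\lambda:=6\log p$. Inequalities that need $p$ to be large are ensured by the choice of $C_1$.

*Step 1: the energy after $N$ steps.* Fix a level $c$ and let $\tilde\omega:=e^{(c-U)_+}$. The Metropolis kernel $\mathcal K$ is self-adjoint on $L^2(\tilde\omega\gamma)$, with spectrum in $[0,1]$. After $N$ steps the chain has law $h\tilde\omega\gamma$, where $h:=\mathcal K^N(1/\tilde\omega)$ takes values in $[0,1]$.

The function $1/\tilde\omega$ has norm at most one in $L^2(\tilde\omega\gamma)$. By the spectral theorem, $\langle h,(1-\mathcal K)h\rangle\le1/(2N)$. With $\xi\sim\gamma$ and $\xi'$ its proposal, this reads
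$$\mathbb E\big[(h(\xi')-h(\xi))^2\,\big(\tilde\omega(\xi)\wedge\tilde\omega(\xi')\big)\big]\le2/N .$$

The function $\log\omega_c$ is Lipschitz with constant $\kappa\sqrt{2c}\le p$. We use the rotation argument of Maurey and Pisier [19]. Along the arc $\xi\cos t+\zeta\sin t$, position and velocity are independent standard Gaussian vectors. Jensen's inequality therefore gives, for every $\theta>0$,
$$\mathbb E\,e^{\theta(\log\omega_c(\xi)-\log\omega_c(\xi'))}\le e^{\theta^2p^2\vartheta^2/2}.$$
So $\omega_c(\xi)\le e\,\omega_c(\xi')$ outside an event of probability at most $e^{-p^2/2}$. Outside that event, $\omega_c(\xi)\le e^2\big(\tilde\omega(\xi)\wedge\tilde\omega(\xi')\big)$. Moreover, $\omega_c\le e^p$ everywhere.

Setting $\Xi(x):=\mathbb E[(h(\xi')-h(\xi))^2\,|\,\xi=x]$, we obtain
$$\int\Xi\,\omega_c\,d\gamma\le\frac{2e^2}N+e^{p-p^2/2}\le\frac{16}N. \tag{3.6}$$

*Step 2: $h$ is nearly constant under $\nu$.* Let $f(x):=\mathbb E[h(\xi')\,|\,\xi=x]$, and let $\mathsf m\in[0,1]$ be a $\gamma$-median of $f$. Gaussian integration by parts gives
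$$\nabla f(x)=\cot\vartheta\ \mathbb E[(h(\xi')-h(x))\zeta\,|\,\xi=x].$$
Hence $f$ is Lipschitz and $|\nabla f|^2\le p^4\Xi$. Also, $|f-h|^2\le\Xi$.

Suppose that $c\ge c^*-\lambda$. Then $\omega_{c^*+\lambda}\le p^{12}\omega_c$, and (3.6) yields
$$\int|\nabla f|^2\omega_{c^*+\lambda}\,d\gamma\le16p^{-17}e^{-b}.$$
By (3.1), $\Gamma(v+\lambda,c^*+\lambda)\le b+\lambda$. Theorem 3.1 therefore applies with $a=v+\lambda\le p$, cap $c^*+\lambda$ and $\delta=p^{-4}$. It gives
$$\nu(|f-\mathsf m|\ge p^{-4})\le2e(1+p)p^{-6}\le p^{-4}.$$
Furthermore, $d\nu/d\gamma\le e^{v+1-c}\omega_c\le ep^6\omega_c$, so (3.6) gives $\int|f-h|^2d\nu\le p^{-8}$. Consequently,
$$\int|h-\mathsf m|\,d\nu\le3p^{-4}\qquad\text{if }c\ge c^*-\lambda. \tag{3.7}$$

*Step 3: success of a trial.* One trial returns a point according to the sub-probability measure
$$q_c:=h\,e^{c-U}\gamma=h\,e^{c-v}\nu .$$
Write $|q_c|$ for its mass. Since $e^{c-U}\ge\tilde\omega-1$ and $\int h\tilde\omega\,d\gamma=1$,
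$$|q_c|\ge1-\int h\,d\gamma=1-\int f\,d\gamma\ge\frac{1-\mathsf m}2.$$
If $c\ge\max\{v,c^*-\lambda\}$, then (3.7) also gives $|q_c|\ge\mathsf m-3p^{-4}$. For such $c$, the two bounds imply $|q_c|\ge1/4$.

*Step 4: the output.* Define
$$c_1:=\begin{cases}\lfloor c^*-\log(4p)\rfloor&\text{if }c^*\ge v+2\log p,\\ \lceil v\rceil&\text{otherwise.}\end{cases}$$
In both cases $|q_{c_1}|\ge1/4$ by Step 3.

The output law is $q=\sum_cn_cq_c+n_\infty\gamma$. Here $n_c\le p$ is the expected number of trials at level $c$, and $n_\infty$ is the probability that all trials fail. For $c>c_1$, including $c=\infty$, we have $n_c\le p(3/4)^p$.

Let $\hat q$ be the normalisation of $q':=\sum_{c\le c_1}n_cq_c$. The functional $j$ is convex and non-negative. It satisfies $j(\gamma)\le A$ and $j(q_c/|q_c|)\le c-\log|q_c|$. Hence
$$j(q)\le j(\hat q)+p(3/4)^p\big(p(p+1)+A\big)\le j(\hat q)+1/p.$$
Since $|q'|\ge1/2$ and $q_c\le e^{c-v}\nu$,
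$$d\hat q/d\nu\le4p\,e^{c_1-v}. \tag{3.8}$$

In the first case, (3.8) gives $j(\hat q)\le c_1+\log(4p)\le c^*$.

In the second case, (3.7) holds at every level $c\ge v-4\log p$, and the lower levels contribute mass at most $2p^{-3}$ to $q'$. So $q'$ is within $20p^{-3}$ of a multiple of $\nu$ in $L^1$, and $\int|d\hat q/d\nu-1|\,d\nu\le80p^{-3}$. By (3.8),
$$\mathcal H[\hat q\|\nu]\le\int\Big(\frac{d\hat q}{d\nu}-1\Big)^2d\nu\le4ep\cdot80p^{-3}\le\frac1p.$$

In both cases, $j(q)\le c^*+2/p\le c^*+\varepsilon$. ∎

### 3.3. Simulating the combined model

We now return to the experts and apply Algorithm 1 to the increments of the driving noise.

**Theorem 3.3 (Attainable divergence).** There is an absolute constant $C$ with the following property. For all $b\ge0$ and $\varepsilon\in(0,1)$, there is an algorithm that, under Assumption 2.1, has cost at most $(S/\varepsilon)^Ce^b$ and whose combined model satisfies
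$$J(\mathbb Q)\le\Psi_\kappa(v,b)+\varepsilon .$$
In particular, $\mathcal H[\mathbb Q\|\mathbb Q^{\mathfrak b}]\le\varepsilon$ whenever $b\ge\beta_\kappa v$.

*Proof.* The symbol $\mathsf P$ denotes a power of $S$ with an absolute exponent, and it may change from line to line. Grönwall's inequality gives $F(0)\le\mathsf P$ and $|F(w)-F(w')|\le\mathsf P\|w-w'\|$. Hence $\kappa,v\le\mathsf P$.

Divide $[0,T]$ into $n$ equal steps. Let $\underline t$ be the last grid point not exceeding $t$, and let $\hat w$ be the polygonal interpolation of a path $w$. If $W=B+\int u$ with $\mathbb E\|u\|^2\le\mathsf P$, then $\mathbb E|W_t-W_s|^2\le\mathsf P|t-s|$. It follows that
$$\big|\mathbb E[F(W)^2]-\mathbb E[F(\hat W)^2]\big|\le\mathsf P/\sqrt n. \tag{3.9}$$

*The finite-dimensional problem.* For $\xi\in\mathbb R^{nd}$, let $F_n(\xi)$ be the value of $F$ at the polygon with increments $\sqrt{T/n}\,\xi_i$. The derivative of this polygon has $L^2$ norm $|\xi|$, so $F_n$ is $\kappa$-Lipschitz. Also $\int F_n^2\,d\gamma\le\mathsf P$.

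Euler's method with $n'$ steps computes $F_n(\xi)^2/2$ with error at most $\mathsf P(1+|\xi|^2)/n'$. Thus $\mathsf Pn(1+|\xi|^2)$ drift evaluations produce a number $U(\xi)\ge0$ with $|U-F_n^2/2|\le1/n$.

Take an optimal representation with $X^W\sim\mathbb Q^{\mathfrak b}$, and let $q_0$ be the law of the normalised increments of $W$. The data processing inequality and (3.9) give
$$v_U\le j(q_0)\le v+\mathsf P/\sqrt n.$$

Run Algorithm 1 with $A=\mathsf P$ and accuracy $1/n$. By Proposition 3.2, its output $\xi\sim q$ satisfies
$$j(q)\le\Psi_\kappa(v_U,b)+1/n\le\Psi_\kappa(v,b)+\mathsf Pn^{-1/4}. \tag{3.10}$$
The algorithm does not depend on $\kappa$, so the case $\kappa=0$ follows by letting $\kappa\downarrow0$.

*The returned path.* Add independent Brownian bridges to the polygon of $\xi$. The resulting process $W$ has entropy $\mathcal H[q\|\gamma]\le\mathsf P$ relative to $\mathbb W$. Let $W=B+\int u$ be an optimal representation. The algorithm returns
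$$X_t=\int_0^t\bar\mu(\underline s,X_{\underline s})\,ds+W_t,$$
which takes $n$ further evaluations.

We have $X=X^{W+\int D}$, where $D_s:=\bar\mu(\underline s,X_{\underline s})-\bar\mu(s,X_s)$ is adapted. Grönwall's inequality gives $\mathbb E\sup_t|X_t|^2\le\mathsf P$, and Assumption 2.1 then gives $\mathbb E\|D\|^2\le\mathsf P/n$. By (2.2) and (3.9),
$$2J(\mathbb Q)\le\mathbb E\big[\|u+D\|^2+(F(W)+\kappa\|D\|)^2\big]\le2j(q)+\mathsf P/\sqrt n.$$
With (3.10), the choice $n=\lceil(\mathsf P/\varepsilon)^4\rceil$ gives the stated accuracy.

*The cost.* In every trial, each state and each proposal has density at most $e^p$ relative to $\gamma$. As $\int e^{|\xi|^2/4}d\gamma=2^{nd/2}$, Jensen's inequality gives $\mathbb E|\xi|^2\le4p+2nd$. Each evaluation of $U$ therefore has expected cost polynomial in $S/\varepsilon$. ∎

For comparison, rejection sampling from $\bar{\mathbb Q}$ takes $e^v$ paths on average. When $LT\le1$, Proposition 2.5 gives $\beta_\kappa<0.12$ in every dimension. We have made no attempt to optimise the polynomial factor.

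## 4. Optimality of the trade-off

This section proves that (1.1) cannot be improved. Following a standard device for oracle lower bounds [16, 11], we hide a direction in the drifts.

### 4.1. Experts with a hidden agreement

Let $d=n+1$ and write a state as $(x,y)\in\mathbb R^n\times\mathbb R$. For a unit vector $\mathbf e\in\mathbb R^n$ and $\eta\in(0,1)$, define
$$\psi(x):=\big(\langle x,\mathbf e\rangle-\eta|x|-1\big)_+ .$$
Where $\psi>0$, its gradient has squared norm $1-2\eta\langle x,\mathbf e\rangle/|x|+\eta^2\le1$. So $\psi$ is 1-Lipschitz. We write $\psi(X_t)$ for its value at the first $n$ coordinates of $X_t$.

Choose real numbers $\zeta_k$ with $\sum_k\pi_k\zeta_k=0$ and $\sum_k\pi_k\zeta_k^2=1$. Given Lipschitz functions $\alpha,s,r:[0,T]\to\mathbb R$ with $\alpha^2+s^2\le L^2$, set
$$\mu^{(k)}(t,x,y):=\Big(\alpha_t\psi(x)\,\mathbf e,\ \ \zeta_k\big(r_t-s_t\psi(x)\big)\Big). \tag{4.1}$$
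Assumption 2.1 holds, with $M$ the sum of $\|r\|_\infty$ and the three Lipschitz constants. Moreover,
$$\Phi(X)=\tfrac12\int_0^T\big(r_t-s_t\psi(X_t)\big)^2dt.$$
Replacing $\psi$ by zero gives the *null experts*, whose value is $\Phi_0:=\frac12\|r\|^2$.

The first lemma shows how much is gained by moving in the direction $\mathbf e$.

**Lemma 4.1 (Value).** Let $z$ be Lipschitz with $z_0=0$, and let $\bar z_t:=(z_t-\eta\sqrt{nt})_+$. The value of the experts (4.1) satisfies
$$\sqrt{2v}\le\big(\|\dot z-\alpha\bar z\|^2+\|r-s\bar z\|^2\big)^{1/2}+L\sqrt T\big(1+3\sqrt T+\eta\|z\|_\infty\big).$$

*Proof.* Apply (2.2) to $X=B+(z\mathbf e,0)$. This gives
$$2v\le\mathbb E\big[\|\dot z-\alpha\psi(X)\|^2+\|r-s\psi(X)\|^2\big].$$
Let $B'$ denote the first $n$ coordinates of $B$. Then
$$|\psi(X_t)-\bar z_t|\le|\langle B'_t,\mathbf e\rangle|+\big||B'_t|-\sqrt{nt}\big|+\eta|z_t|+1.$$
The first term has second moment $t$. The second has second moment at most $\operatorname{Var}(|B'_t|^2)/(nt)=2t$. The triangle inequality concludes the proof. ∎

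The second lemma shows that a cheap algorithm misses this direction.

**Lemma 4.2 (Hidden direction).** Suppose that an algorithm has cost at most $N\ge1$ on (4.1) for every $\mathbf e$, and put $\varepsilon_0:=(Ne^{-n\eta^2/2})^{1/2}$. For every probability measure $\varrho$ on $[0,T]$, there is an $\mathbf e$ for which the combined model satisfies
$$\int\mathbb Q\big(\psi(X_t)>0\big)\,\varrho(dt)\le3\varepsilon_0. \tag{4.2}$$
In particular, $J(\mathbb Q)\ge(1-3\varepsilon_0)\Phi_0$ for some $\mathbf e$.

*Proof.* Draw $\mathbf e$ uniformly from the sphere. For fixed $x$, the probability that $\psi(x)>0$ is at most $e^{-n\eta^2/2}$, by the standard bound on spherical caps [2, Lemma 2.2].

Run the algorithm on (4.1) and on the null experts with the same random seed. Interrupt the null run if it asks for more than $N':=N/\varepsilon_0$ evaluations, and in that case let it return the zero path.

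The null run is independent of $\mathbf e$. It therefore evaluates a point with $\psi>0$ with probability at most $N'e^{-n\eta^2/2}=\varepsilon_0$. By Markov's inequality, the run on (4.1) exceeds $N'$ evaluations with probability at most $\varepsilon_0$. Outside these two events the runs coincide.

For each $t$, the null output has $\psi(X_t)>0$ with probability at most $e^{-n\eta^2/2}\le\varepsilon_0$. So (4.2) holds on average over $\mathbf e$, and hence for some $\mathbf e$.

For the last claim, take $\varrho(dt)=r_t^2\,dt/\|r\|^2$. Then use $J(\mathbb Q)\ge\mathbb E^{\mathbb Q}[\Phi]$ and
$$\Phi(X)\ge\Phi_0\int\mathbf 1_{\{\psi(X_t)=0\}}\,\varrho(dt). \tag{4.3}$$
∎

### 4.2. The minimax divergence

Fix the weights and $\kappa>0$. Let $\mathfrak E(V)$ be the class of experts with gain at most $\kappa$, value at most $V$, and size at most $V^2$.

**Theorem 4.3 (Exact trade-off).** Fix $\beta>0$, and let $\mathfrak A(V)$ be the set of algorithms whose cost is at most $e^{\beta V}$ throughout $\mathfrak E(V)$. Then
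$$\lim_{V\to\infty}\ \inf_{\mathfrak A(V)}\ \sup_{\mathfrak E(V)}\ \frac{J(\mathbb Q)}V=\max\Big\{1,\ \sqrt{1+\kappa^2}-\kappa\sqrt\beta\Big\}^2 .$$
Moreover, as $V\to\infty$:

1. If $\beta>\beta_\kappa$, then $\inf_{\mathfrak A(V)}\sup_{\mathfrak E(V)}\mathcal H[\mathbb Q\|\mathbb Q^{\mathfrak b}]\to0$.
2. If $\beta<\beta_\kappa$, then $\inf_{\mathfrak A(V)}\sup_{\mathfrak E(V)}d_{\rm TV}(\mathbb Q,\mathbb Q^{\mathfrak b})\to1$.

*Proof.* Apply Theorem 3.3 with $\varepsilon=1/V$ and $b=\beta V-3C\log V$. By the monotonicity of $\Psi$, this gives the upper bound and statement 1. For $\beta\ge\beta_\kappa$, the lower bound follows from experts with constant drifts and value $V$.

Now let $\beta<\beta'<\beta_\kappa$ and write $\rho:=1+\kappa^2$. Choose $\lambda<1$ so close to one that
$$\Lambda:=\lambda\sqrt\rho-\kappa\sqrt{\beta'}>1.$$
Then choose $\delta\in(0,1)$ with $\lambda+2\kappa\delta<1$. In (4.1), take
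$$T=1,\qquad\alpha=0,\qquad n=\lceil V^{3/2}\rceil,\qquad\eta=\sqrt{2\beta'V/n}.$$
Let $s$ be a fixed Lipschitz function supported in $[1-\delta,1]$ with $\|s\|=\kappa$, and let $r:=\sqrt{2V}\,\Lambda s/\kappa$. Then $\Phi_0=\Lambda^2V$.

We check that these experts belong to $\mathfrak E(V)$ for large $V$. Their size is $O(V^{3/2})$. Since $\bar\mu=0$ and $|\int_0^tu|\le\|u\|$, their gain is at most $\|s\|=\kappa$.

For the value, apply Lemma 4.1 with $z_t=\sqrt{2V}\,\kappa\lambda t/\sqrt\rho$. On the support of $s$, the function $\bar z/\sqrt{2V}$ is within $2\delta$ of
$$\frac{\kappa\lambda}{\sqrt\rho}-\sqrt{\beta'}=\frac1\kappa\Big(\Lambda-\frac\lambda{\sqrt\rho}\Big)>0.$$
Hence
$$\frac{\|\dot z\|}{\sqrt{2V}}=\frac{\kappa\lambda}{\sqrt\rho},\qquad\frac{\|r-s\bar z\|}{\sqrt{2V}}\le\frac\lambda{\sqrt\rho}+2\kappa\delta .$$
Since $\eta\to0$, the lemma gives $\sqrt{v/V}\le\lambda+2\kappa\delta+o(1)<1$, uniformly in $\mathbf e$.

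Lemma 4.2 now applies with $\varepsilon_0=e^{-(\beta'-\beta)V/2}$. Every algorithm in $\mathfrak A(V)$ thus has $J(\mathbb Q)\ge(1-3\varepsilon_0)\Lambda^2V$ for some $\mathbf e$. Letting $V\to\infty$, then $\lambda\uparrow1$, and then $\beta'\downarrow\beta$ proves the lower bound.

For statement 2, consider the event $E:=\{\Phi\ge(1+\Lambda^2)V/2\}$ for the same $\mathbf e$. By (4.2), (4.3) and Markov's inequality, $\mathbb Q(E)\to1$. On the other hand, $d\mathbb Q^{\mathfrak b}=e^{v-\Phi}d\bar{\mathbb Q}$ gives $\mathbb Q^{\mathfrak b}(E)\le e^{-(\Lambda^2-1)V/2}\to0$. ∎

## 5. The case of two experts

Theorem 4.3 prescribes the gain and leaves the Lipschitz constant free. We now prescribe $L$ and $T$, and show that no efficient method guarantees a better factor than that of Proposition 2.5.

Take two equally weighted experts and $\zeta=(1,-1)$. Each drift in (4.1) is then $L$-Lipschitz.

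**Lemma 5.1 (Extremal experts).** Let $1<\rho'<\rho_*(LT)$. There are a rational $\eta$ and continuous piecewise linear functions $\alpha,s,r^0$, with rational data and $\alpha^2+s^2\le L^2$, such that the following holds. For all large $n$ and all $\mathbf e$, the experts (4.1) with $r=\sqrt n\,r^0$ satisfy $\rho'v<\Phi_0$.

*Proof.* Choose $\lambda<\kappa_*$ with $1+\lambda^2>\rho'$. The solution of (2.3) explodes at $t_0=T-\Theta(\lambda)/L>0$. On $(t_0,T]$ put
$$\alpha:=\min(p,L),\qquad s:=\sqrt{L^2-\alpha^2},\qquad z_t:=\exp\Big\{-\int_t^T\big(\alpha_{t'}+\lambda^{-2}p_{t'}\big)dt'\Big\}.$$
On $[0,t_0]$ put $\alpha=L$ and $s=z=0$.

By (2.3), $\frac d{dt}(pz)=-s^2z-\alpha pz$. So $pz$ is bounded, by Grönwall's inequality. It follows that $z$ and $pz^2$ tend to zero at $t_0$, and that $z$ is Lipschitz on $[0,T]$.

Let $u:=\dot z-\alpha z$, which equals $\lambda^{-2}pz$ on $(t_0,T]$. There,
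$$\tfrac d{dt}(pz^2)=\lambda^2u^2-s^2z^2,$$
and therefore $\|sz\|=\lambda\|u\|>0$. For $r^0:=(1+\lambda^{-2})sz$ we obtain
$$\frac{\|r^0\|^2}{\|\dot z-\alpha z\|^2+\|r^0-sz\|^2}=\frac{(1+\lambda^{-2})^2\lambda^2}{1+\lambda^{-2}}=1+\lambda^2>\rho'.$$
The functions $\alpha,s,r^0$ are continuous. The strict inequality survives if we replace them by close rational piecewise linear approximations with $\alpha^2+s^2\le L^2$.

Lemma 4.1, applied to $\sqrt n\,z$, now gives
$$\sqrt{2v/n}\le\big(\|\dot z-\alpha z\|^2+\|r^0-sz\|^2\big)^{1/2}+O(\eta)+O(n^{-1/2}).$$
Since $2\Phi_0/n=\|r^0\|^2$, it remains to take $\eta$ small. ∎

For the statement on running time, $L$ and $T$ are fixed rationals. The input consists of $d$, written in unary, and a polynomial-time program that evaluates the drifts at rational points to any requested precision. The drifts are promised to satisfy Assumption 2.1.

We ask little of a simulator of a model $\mathbb Q$. Given a rational $t$ and $\delta>0$, it must return a random point whose law is within 1-Wasserstein distance $\delta$ of the $\mathbb Q$-law of $X_t$. Its running time must be polynomial in $1/\delta$ and the length of its input.

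**Theorem 5.2 (Optimality of the average drift).** Fix $L,T>0$ and $1\le\rho<\rho_*(LT)$. Consider pairs of equally weighted experts with $L$-Lipschitz drifts and $M\le d$.

1. There is $c>0$ such that, for all large $d$, any algorithm that guarantees $J(\mathbb Q)\le\rho v$ for all such pairs has cost at least $e^{cd}$ on one of them.
2. Let $L$ and $T$ be rational. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm performs either of the following tasks for all such pairs:
   - return a number in $[v,\rho v]$ with probability at least $2/3$;
   - simulate a model with $J(\mathbb Q)\le\rho v$.

*Proof.* Fix $\rho'\in(\rho,\rho_*(LT))$ and take the experts of Lemma 5.1. They have $M=O(\sqrt n)$, which is at most $d$ for large $n$. With $\varepsilon_1:=1-\rho/\rho'$,
$$\rho v<(1-\varepsilon_1)\Phi_0. \tag{5.1}$$
Statement 1 follows from Lemma 4.2 with $N=e^{n\eta^2/4}$.

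For statement 2 we encode a satisfying assignment in the direction $\mathbf e$. The idea of recovering a witness by list decoding is taken from [13]. We use two known results.

- *Valiant and Vazirani* [22]. If a randomised polynomial-time algorithm distinguishes Boolean formulae with no satisfying assignment from those with exactly one, then $\mathrm{NP}=\mathrm{RP}$.
- *Guruswami and Sudan* [10]. For each fixed $\delta_0>0$, there are polynomial-time encodings $E:\{0,1\}^m\to\{\pm1\}^n$ with $m\le n\le\mathrm{poly}(m)$. Given $\sigma\in\{\pm1\}^n$, a polynomial-time decoder lists all $a$ with $\langle\sigma,E(a)\rangle\ge\delta_0n$.

Take $\delta_0=\eta^2/4$, and consider a formula in $m$ variables, $m$ large, with at most one satisfying assignment. If it has a satisfying assignment $a$, associate with it the experts (4.1) with $\mathbf e=E(a)/\sqrt n$. Otherwise, associate with it the null experts.

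*Decoding.* We claim that $a$ can be found in polynomial time from any rational $x\ne0$ with $\langle x,\mathbf e\rangle\ge\eta|x|$. For the analysis, scale $x$ so that $|x|^2=n$. Then $\langle x,E(a)\rangle\ge\eta n$.

Clipping the coordinates of $x$ to $[-2/\eta,2/\eta]$ changes this inner product by at most $\sum_i|x_i|\mathbf 1_{\{|x_i|>2/\eta\}}\le\eta n/2$. The $i$-th clipped coordinate equals
$$\frac12\int_{-2/\eta}^{2/\eta}\operatorname{sign}(x_i-\tau)\,d\tau.$$
So one of the at most $n+1$ patterns $\sigma=(\operatorname{sign}(x_i-\tau))_i\in\{\pm1\}^n$ satisfies $\langle\sigma,E(a)\rangle\ge\eta^2n/4$. The set of patterns does not depend on the scaling. We decode all of them and test every listed assignment against the formula.

*Evaluating the drifts.* At a given point, run this procedure. If it finds a satisfying assignment, evaluate (4.1). If it finds none, return the null drifts, which are then the correct ones at that point. This is a polynomial-time program, and it is built from the formula alone.

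*Estimating the value.* If the formula is unsatisfiable, then $v=\Phi_0$. If it is satisfiable, then $\rho v<\Phi_0$. A number in $[v,\rho v]$ distinguishes the two cases.

*Simulating a model.* Suppose that the formula is satisfiable and $J(\mathbb Q)\le\rho v$. By (4.3) and (5.1), there is a $t$ with $\mathbb Q(\psi(X_t)>0)\ge\varepsilon_1$.

Since $J(\mathbb Q)=O(n)$, an optimal representation and Grönwall's inequality give $\mathbb E^{\mathbb Q}|X_t-X_{t'}|^2\le\mathrm{poly}(n)|t-t'|$. Run the simulator, with a small constant $\delta$, at all points of a sufficiently fine grid of polynomial size. At the grid point nearest to $t$, the output can be coupled to lie within $1/2$ of $X_t$, except with probability $\varepsilon_1/2$.

The function $\langle x,\mathbf e\rangle-\eta|x|$ is 2-Lipschitz and exceeds one where $\psi>0$. It is therefore positive at that output with probability at least $\varepsilon_1/2$. In that case decoding finds $a$. A constant number of repetitions decides satisfiability. ∎

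**Remark 5.3 (Deep learning).** In these examples, a deterministic drift proportional to $\dot z_t\mathbf e$ achieves the bound on $v$ in Lemma 5.1. The difficulty thus lies in finding a good drift, even though that drift is trivial to represent. Universal approximation by neural networks does not remove it.

## 6. The case with beliefs

In [12] the agent may also impose a belief $\mathbb E^{\mathbb Q}[f(X_T)]=0$. Let $v_f$ be the infimum of $J$ under this constraint, and count evaluations of $f$ in the cost. The dimension-free guarantee of Proposition 2.5 has no counterpart for this problem.

**Proposition 6.1 (No constant factor with beliefs).** Let $T=1$, let every expert propose Brownian motion, and fix $\rho\ge1$. Suppose that, for every 2-Lipschitz $f$ with $v_f<\infty$, an algorithm returns a model with
$$|\mathbb E^{\mathbb Q}[f(X_1)]|\le1\qquad\text{and}\qquad J(\mathbb Q)\le\rho v_f.$$
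If $d$ is large enough, its cost is at least $e^{d/40}$ for some such $f$.

*Proof.* Take $\eta=1/4$, $\delta=1/(8\sqrt\rho)$ and
$$f(x,y):=\sqrt n-\psi(x)-\delta y.$$
Under the constant drift $(z\mathbf e,0)$, the mean of $\psi(X_1)$ is at most $1$ for $z=0$ and at least $2\sqrt n-1$ for $z=3\sqrt n$. Some intermediate $z$ therefore satisfies the belief, so $v_f\le9n/2$.

The returned model thus has an optimal representation $X=B+\int u$ with $\mathbb E\|u\|^2\le9\rho n$. Hence the projection of $X_1$ on any unit vector has $L^2$ norm at most $4\sqrt{\rho n}$. Since $\psi(x)\le|\langle x,\mathbf e\rangle|$, the Cauchy–Schwarz inequality gives
$$\sqrt n-1\le4\sqrt{\rho n}\,\Big(\mathbb Q\big(\psi(X_1)>0\big)^{1/2}+\delta\Big).$$
So $\mathbb Q(\psi(X_1)>0)\ge1/(100\rho)$ for large $n$ and every $\mathbf e$.

On the other hand, evaluations of $f$ depend on $\mathbf e$ only where $\psi>0$. The proof of (4.2) therefore applies, with $\varrho$ the point mass at $1$. If the cost is always at most $N$, then for some $\mathbf e$ the same probability is at most $3(Ne^{-n/32})^{1/2}$. Comparing the two bounds proves the claim. ∎

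## 7. Conclusions

For Lipschitz drifts and a common constant volatility, formula (1.1) describes how computation buys accuracy in the worst case over experts with a bounded gain. The curve starts at the guarantee of the average drift model and reaches the barycentre at the exponent $\beta_\kappa v$. For prescribed $L$ and $T$, the factor $\rho_*(LT)$ achieved by averaging is the exact threshold of efficient approximation. A better guarantee for an efficient algorithm must therefore rest on structure beyond Lipschitz continuity.

We have not determined the whole minimax curve when $L$ and $T$ are prescribed in place of the gain. It also remains open whether the upper bounds extend to state-dependent volatility.
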